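# How Powerful Are Energy Minimizers? The Exact Expressiveness of Unfolded GNNs and Their Sampling-Based Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolded graph neural networks (GNNs) define node embeddings by minimizing a graph-regularized energy. MuseGNN scales this design by summing energies over sampled subgraphs, coupled with strength $\gamma$. Full-graph minimizers are known to be no more expressive than the Weisfeiler–Leman (WL) test, but it has been unclear whether they reach it, or what the coupling contributes. We show that a single convex minimization reproduces every round of color refinement. It needs one channel, one generic bias, and a fixed activation such as tanh, the sigmoid, or an arbitrarily slight smoothing of ReLU. The proof rests on the Ax–Schanuel theorem. This yields the exact power of the sampling-based energy for every sampler. Moderate coupling can be strictly stronger than both $\gamma=0$ and $\gamma=\infty$, and it reduces the number of random subgraphs needed for universality from exponential to logarithmic. In contrast, without coupling, ReLU falls short of WL at every width and with any fixed number of marked nodes.

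## 1 Introduction

The expressiveness of a graph neural network (GNN) is usually measured against color refinement, also called the 1-WL test. Message passing cannot separate nodes that this test identifies, and suitable networks separate all others (Xu et al., 2019; Morris et al., 2019). Such exact results tell us which distinctions an architecture can learn.

Unfolded GNNs (UGNNs) have layers that descend an energy, so that their output approximates its minimizer (Gasteiger et al., 2019; Yang et al., 2021). This makes them interpretable, but it is a severe restriction. Nodes interact only through Laplacian smoothing, and the problem being solved is strongly convex. Jiang et al. (2025) introduced MuseGNN, whose energy lives on sampled subgraphs and pulls the copies of each node toward their mean. They proved that full-graph minimizers are bounded by 1-WL, and gave examples in which uncoupled subgraphs exceed that bound.

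Two questions remain. Does passing to an energy minimizer cost expressiveness? And exactly how much do sampling and coupling add? Our contributions are as follows.

1. In Section 3 we prove that, for explicit smooth penalties, a one-channel minimizer has exactly the power of color refinement. One choice of parameters works for all graphs of all sizes. Even the minimum *value* of the energy determines the 1-WL class.
2. In Section 4 we determine the power of MuseGNN with these penalties for every sampler. For subgraphs with $k$ marked nodes, we identify the homomorphism counts that describe it. For uniform node sampling, $O(\log n)$ coupled subgraphs give universality, whereas uncoupled ones need exponentially many.
3. In Section 5 we show that the activation matters. With ReLU, or any fixed piecewise linear activation, the full-graph model misses distinctions made by a few rounds of 1-WL, at every width. No fixed number of marks repairs this at $\gamma=0$ or $\gamma=\infty$.

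**Table 1.** Expressiveness of energy minimizers. The middle column lists the connected patterns whose homomorphism counts carry the same information as a node's embedding.

| Energy | Smooth penalties of Section 3, one channel | ReLU, any width |
|---|---|---|
| Full graph | trees (1-WL) | strictly below 1-WL |
| $k$ marks, $\gamma=\infty$ | trees | strictly below 1-WL |
| $k$ marks, $\gamma=0$ | forests after $k$ vertex deletions | misses some 1-WL distinctions |
| $k$ marks, $0<\gamma<\lambda$ | *each block* is a forest after $k$ deletions | open |

## 2 Background and Motivation

### 2.1 Full-Graph and Sampling-Based Energies

**Notation.** Graphs are finite and simple, with Laplacian $L=D-A$. Node features $X$ come from a countable alphabet. We always include a node's degree among its features. Some such convention is needed, because $L\mathbf 1=0$ makes the minimizer constant whenever the features are.

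**Unfolded GNNs.** For $\lambda>0$, the standard energy is
$$
\ell(Y)=\|Y-f(X)\|_F^2+\lambda\operatorname{tr}(Y^\top LY)+\sum_v\zeta(Y_v). \tag{1}
$$
Here $f$ maps each node's feature to $\mathbb R^d$, and $\zeta$ is closed, proper and convex. The *activation* of a scalar penalty is
$$\sigma(z)=\arg\min_y\ (y-z)^2+\zeta(y).$$
Activations are exactly the nondecreasing 1-Lipschitz functions. The constraint $y\ge0$ gives ReLU, the choice made in MuseGNN.

**MuseGNN.** Given subgraphs $G_1,\dots,G_m$ that cover the nodes, the energy is
$$
\ell_{\rm muse}(\mathbb Y,M)=\sum_{s=1}^m\Big[\|Y_s-f(X_s)\|_F^2+\lambda\operatorname{tr}(Y_s^\top L_sY_s)+\sum_{v\in G_s}\big(\gamma\|Y_{s,v}-M_v\|^2+\zeta(Y_{s,v})\big)\Big]. \tag{2}
$$
We call $(s,v)$ a *copy* of $v$. Its feature consists of $X_v$, its degree in $G_s$, and any label supplied by the sampler. For $\gamma>0$ the optimal $M_v$ is the mean of $Y_{s,v}$ over the copies of $v$, and we use the same definition at $\gamma=0$. The case $\gamma=\infty$ imposes $Y_{s,v}=M_v$. From now on $Y$ and $M$ denote minimizers.

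### 2.2 Why Are Minimizers Different?

The usual proof that a GNN attains 1-WL makes one layer injective, freezes it, and moves to the next. A minimizer has no such stages. Each value depends on its neighbors' values, which depend on it in turn. Moreover, a node sees only the sum of its neighbors. We must therefore rule out accidental linear relations among the coordinates of an implicitly defined vector, on every graph at once.

### 2.3 Existing Expressiveness Results

For finite-depth networks, analytic nonpolynomial activations attain 1-WL at small width (Amir et al., 2023; Bravo et al., 2024). Khalife & Basu (2023) use transcendental number theory to separate exponential from piecewise polynomial activations in networks of bounded size. These arguments do not cover equilibria, and our negative result holds at unbounded width.

For equilibria, Scarselli et al. (2009) prove universality up to unfolding equivalence, using freely chosen transition maps. Golubitsky et al. (2005) show that a pattern of equal values must be equitable if it survives *all* admissible perturbations of the dynamics. We reach the same kind of conclusion by varying one scalar. Liu (2026) takes another route to expressiveness by giving up unique equilibria.

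The tests in Section 4 are versions of those developed for subgraph GNNs (Bevilacqua et al., 2022; Qian et al., 2022; Zhang et al., 2023). Our contribution is to show that convex minimization attains them.

## 3 Color Refinement from One Convex Minimization

### 3.1 A Common Form and an Upper Bound

Let $\mathcal I$ be a finite set. Let $B$ be a symmetric positive semidefinite matrix on $\mathcal I$ with nonpositive off-diagonal entries. Both energies have the form
$$
\|Y-F\|_F^2+\operatorname{tr}(Y^\top BY)+\sum_{i\in\mathcal I}\zeta(Y_i). \tag{3}
$$
For (1), take $B=\lambda L$. For (2), let $\mathcal I$ be the set of copies and let $\Pi$ average over the copies of each node. Eliminating $M$ gives
$$
B=\lambda\bigoplus_sL_s+\gamma(I-\Pi). \tag{4}
$$
We compare two inputs by taking the direct sum of their matrices.

**Definition 3.1.** A partition of $\mathcal I$ is *stable* if, for every class $P$, the sum $B(i,P)=\sum_{j\in P}B_{ij}$ depends only on the class of $i$. For $a\in\mathbb R^{\mathcal I}$, the *color classes* of $(B,a)$ form the coarsest stable partition on whose classes $a$ is constant.

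Equivalently, the functions constant on color classes form the smallest $B$-invariant algebra containing $\mathbf 1$ and $a$, with pointwise multiplication. This description also shows that the coarsest partition exists.

The following is essentially Proposition C.1 of Jiang et al. (2025). See Grohe et al. (2014) for the analogous fact about linear programs.

**Proposition 3.2.** *If the rows of $F$ are constant on the classes of a stable partition, then so are the rows of the minimizer of (3).*

All proofs appear in Appendix A.

### 3.2 The Converse

**Definition 3.3.** A scalar convex penalty is *exponential* if either

- (i) $\zeta(y)=2\kappa^2e^{-y/\kappa}$ for some $\kappa>0$; or
- (ii) its activation is $\sigma(z)=R(e^z)$ for a real rational function $R$, and $\sigma'>0$.

Type (i) is a soft version of the constraint $y\geq0$, and its activation tends to ReLU as $\kappa\to0$. Type (ii) includes the sigmoid and tanh.

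**Theorem 3.4.** *Let $\zeta$ be exponential, let $a\in\mathbb R^{\mathcal I}$, and let $y(t)$ minimize (3) with $d=1$ and $F=a+t\mathbf 1$. Write $y_P(t)$ for its value on the color class $P$ of $(B,a)$. Then the functions*
$$1,\qquad t,\qquad y_P(t)\quad(P\text{ a color class})$$
*are analytic and linearly independent over $\mathbb R$. For all $t$ outside a countable set, the numbers $y_P(t)$ are linearly independent over $\mathbb Q$.*

Rational independence is stronger than distinctness. It means that a plain sum of embeddings determines the multiset of colors that was summed.

The *scalar model* consists of an exponential penalty and $f=f_0+t$, where $f_0$ is any fixed injective real encoding of the features. A statement holds *for generic bias* if it holds for all $t$ outside a countable set that does not depend on the graphs or samples. Thus a single Gaussian draw of $t$ works almost surely for all inputs.

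**Corollary 3.5.** *Fix $\lambda>0$. For generic bias, the scalar model with energy (1) has the following properties.*

- *(a) Two nodes, in the same or different graphs, have equal embeddings if and only if they have the same 1-WL color.*
- *(b) Two graphs have equal minimum energy if and only if 1-WL does not distinguish them.*

## 4 The Power of Sampling-Based Energies

### 4.1 Arbitrary Samplers

Color each copy by its feature. *Uncoupled refinement* repeatedly appends to the color of $(s,v)$ the multiset of colors of its neighbors in $G_s$. *Coupled refinement* also appends the empirical distribution of colors over the copies of $v$. Both run until the partition stabilizes.

Call $\gamma\in(0,\infty)$ *admissible* if $\gamma<\lambda$ or $\gamma/\lambda$ is irrational. Every positive $\gamma$ in the ablation of Jiang et al. (2025) satisfies $\gamma<\lambda$.

**Theorem 4.1.** *Let $\gamma$ be zero or admissible, and use uncoupled or coupled refinement, respectively. For generic bias, the scalar model with energy (2) satisfies the following for all graphs and samples.*

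- *(a) Two copies have equal embeddings if and only if they have the same color.*
- *(b) Two nodes have equal $M$-values if and only if their copies have the same color distribution.*

*The "if" directions hold for every width, every $f$ and every convex $\zeta$.*

In particular, coupling lets shallow subgraphs retain every distinction made by full-graph message passing, at any depth.

**Corollary 4.2.** *Suppose every node has a copy labeled as a target, and every target copy retains all its incident edges. In the setting of Theorem 4.1 with admissible $\gamma$, the value $M_v$ determines the 1-WL color of $v$ in the full graph.*

### 4.2 Three Regimes of Coupling

The *$k$-marking sampler* returns one copy of $G$ for each $s\in V^k$, and labels $(s,v)$ by $\{i:s_i=v\}$. For graphs with no features beyond degrees, we use
$$f_0(s,v)=2^k\deg v+\sum_{i:s_i=v}2^{i-1}.$$

Let $\mathcal F_k$ be the class of connected rooted graphs that become forests after deleting at most $k$ vertices. Thus $\mathcal F_0$ consists of trees. Let $\mathcal B_k$ be the class of connected rooted graphs in which each block has that deletion property. A block is a bridge or a maximal 2-connected subgraph. Write $\hom(H;v)$ for the number of homomorphisms from $H$ to the graph containing $v$ that send the root to $v$.

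**Theorem 4.3.** *Let $k\ge1$, and use the $k$-marking sampler and the scalar model with generic bias. For nodes $v,v'$ of two graphs of equal order,*
$$
M_v=M_{v'}\iff \hom(H;v)=\hom(H;v')\ \text{ for all }H\in
\begin{cases}
\mathcal F_0,&\gamma=\infty,\\
\mathcal F_k,&\gamma=0,\\
\mathcal B_k,&\gamma\text{ admissible.}
\end{cases}
$$
*Each regime is strictly more expressive than the one listed above it.*

Without coupling, the $k$ marks must break every cycle of a pattern. With coupling, they can be reused in each block. So although finite $\gamma$ interpolates between the two limiting energies, its expressiveness exceeds both.

The translation into homomorphism counts follows the method of Dvořák (2010) and Dell et al. (2018), which Zhang et al. (2024) applied to subgraph GNNs. For $k=1$, the two tests correspond to the SWL and GSWL tests separated by Zhang et al. (2023).

### 4.3 Uniform Node Sampling

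Jiang et al. (2025) use uniform node sampling to recover the full-graph energy in expectation. A fixed sample is far more expressive than this expectation. Let each $G_s$ be induced by keeping nodes independently with probability $p\le1/2$, and label its copies by $s$.

**Theorem 4.4.**

- *(a) For the scalar model with admissible $\gamma$ and generic bias, there is a single decoding function with the following property. If $G$ is connected with $n\geq2$ nodes and $m\ge p^{-2}\ln(n^2/\delta)$, then with probability at least $1-\delta$ it maps every $M_v$ to the isomorphism class of $(G,v)$.*
- *(b) Let $\gamma=0$ and $n\geq4$, with any width, $f$ and $\zeta$. For a node of the cycle $C_n$ and a node of $C_{n+1}$, with constant features, the laws of $(Y_{s,v})_{s\le m}$ are within total variation distance $2mp^{\lfloor n/2\rfloor}$. Absent copies are recorded as blanks.*

In (a), membership patterns play the role of random node identifiers (Abboud et al., 2021). Part (b) is in the spirit of the reconstruction lower bounds of McGregor & Sengupta (2022).

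## 5 The Limits of Piecewise Linear Activations

Say that $\zeta$ has *at most $K$ kinks* if $\zeta(y)=\sum_{c=1}^d\zeta_c(y_c)$ and each activation is piecewise linear with at most $K$ breakpoints. Linear propagation has $K=0$. ReLU and leaky ReLU have $K=1$. Hard tanh and soft thresholding have $K=2$.

**Theorem 5.1.** *For all $K,k\ge0$ there are two graphs of equal order $O(2^{K+k}(K+1)^2(k+1))$, with distinguished nodes that five rounds of 1-WL separate, such that the following holds. For every width, every $f$, every $\lambda$ and every $\zeta$ with at most $K$ kinks, the distinguished nodes have*

- *equal embeddings under (1);*
- *equal multisets of embeddings $\{\!\{Y_{s,v}\}\!\}_s$ under (2) with $k$-marking and $\gamma\in\{0,\infty\}$.*

Each channel can detect only $K$ of the $K+1$ bits planted in our construction, and so misses their parity. Additional channels do not help, because they do not interact during minimization. Parity gadgets of this general kind go back to Cai et al. (1992).

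If the activation may be learned, finitely many kinks and polynomial precision suffice on any given input.

**Proposition 5.2.** *Let $(B,a)$ be rational, with $N$ color classes. There is a scalar penalty with at most $N$ kinks for which the minimizer of (3) with $F=a$ separates all color classes. The penalty and the minimizer have bit size polynomial in that of $(B,a)$.*

For a pair of $n$-node graphs, the worst-case number of kinks needed to attain 1-WL is therefore between $\Omega(\log n)$ and $2n$.

## 6 Conclusion

Defining embeddings by convex minimization need not cost any separating power. One channel attains color refinement, provided the activation is suitably chosen, and ReLU is not a suitable choice. For sampling-based energies, the coupling term is itself a source of expressiveness, because it lets information found in one subgraph be processed further in another.

## A Proofs

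### A.1 The Upper Bound

*Proof of Proposition 3.2.* For $\alpha=\|I+B\|^{-1}$, the map
$$Y\mapsto\operatorname{prox}_{\alpha\zeta/2}\big(Y-\alpha[(I+B)Y-F]\big)$$
is a contraction whose fixed point is the minimizer. The proximal operator acts row by row. By stability, the map preserves the closed subspace of matrices that are constant on classes. Its fixed point lies in that subspace. ∎

### A.2 Independence of the Minimizing Values

We use the following case of the Ax–Schanuel theorem.

**Theorem A.1 (Ax, 1971).** *Let $u_1,\dots,u_r$, with $r\geq1$, be analytic functions on an interval. If no nontrivial rational combination of them is constant, then the field $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

In the setting of Theorem 3.4, the optimality conditions are
$$
y_i=\sigma(z_i),\qquad z_i=a_i+t-(By)_i. \tag{5}
$$

**Lemma A.2.** *Each $y_i$ and $z_i$ is analytic on $\mathbb R$ and has positive derivative.*

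*Proof.* The function $\varphi=\sigma^{-1}$ is analytic on $\sigma(\mathbb R)$, with $\varphi'\ge1$. The system $\varphi(y)+By=a+t\mathbf 1$ has the positive definite Jacobian $J=\operatorname{diag}(\varphi'(y))+B$. The implicit function theorem gives analyticity and $y'=J^{-1}\mathbf 1$.

For $c>\|J\|$, the matrix $I-J/c$ has nonnegative entries and norm less than one. Hence $J^{-1}=c^{-1}\sum_{j\geq0}(I-J/c)^j$ is nonnegative with positive diagonal. Thus $y_i'>0$, and $z_i'=\varphi'(y_i)y_i'>0$. ∎

**Lemma A.3.** *The distinct functions among the $y_i$, together with $1$ and $t$, are linearly independent over $\mathbb R$.*

*Proof.* Index the distinct functions as $y_1,\dots,y_N$.

**Type (i).** Choose among them a maximal family $u=(u_1,\dots,u_r)$ that is rationally independent modulo constants. Lemma A.2 gives $r\geq1$. Every $y_i$ is an affine function of $u$. Since $\varphi(y)=y-\kappa e^{-y/\kappa}$, equation (5) becomes
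$$
\kappa e^{-y_i/\kappa}=y_i+(By)_i-a_i-t=:\Lambda_i(t,u).
$$
Here $\Lambda_i$ is an affine polynomial in which $t$ has coefficient $-1$. In particular,
$$\mathbb C(u,e^{-u/\kappa})\subseteq\mathbb C(t,u).$$
The left side has transcendence degree at least $r+1$ by Theorem A.1, and the right side has $r+1$ generators. So $t,u_1,\dots,u_r$ are algebraically independent.

The polynomials $\Lambda_1,\dots,\Lambda_N$ are distinct and have the same nonzero coefficient of $t$. They are therefore pairwise nonproportional irreducibles in $\mathbb C[t,u]$. If $\sum_ic_iy_i$ is constant for integers $c_i$, then exponentiating shows that $\prod_i\Lambda_i^{c_i}$ is constant. Unique factorization forces every $c_i$ to vanish. Hence $r=N$, and $t,y_1,\dots,y_N$ are even algebraically independent.

**Type (ii).** Modulo constants, the $z_i$ generate a nonzero, finitely generated, torsion-free abelian group. Choose integer combinations $u_1,\dots,u_r$ of the $z_i$ that form a basis. Put $x_j=e^{u_j}$. Then
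$$
z_i=\langle\alpha_i,u\rangle+\beta_i,\qquad y_i=R(e^{\beta_i}x^{\alpha_i}),\qquad \alpha_i\in\mathbb Z^r,\ \beta_i\in\mathbb R.
$$
Thus $y_i\in\mathbb C(x)$. By (5), every $z_i$, and hence every $u_j$, lies in $\mathbb C(t,x)$. Theorem A.1 now shows that $t,x_1,\dots,x_r$ are algebraically independent.

Suppose $c+c't+\sum_{i\le N}c_iy_i=0$. Then $c'=0$, and the rest is an identity of rational functions of $x$. By Lemma A.2, $\langle\alpha_i,u'(0)\rangle>0$ for all $i$. Choose $\nu$ near $u'(0)$ so that the numbers $\omega_i=\langle\alpha_i,\nu\rangle$ are positive and differ whenever the $\alpha_i$ differ. Substituting $x_j=e^{\nu_j\tau}$ gives
$$
c+\sum_{i\le N}c_i\,\sigma(\omega_i\tau+\beta_i)=0, \tag{6}
$$
where the pairs $(\omega_i,\beta_i)$ are distinct. This identity extends meromorphically to complex $\tau$.

We finish with a classical pole argument (Albertini et al., 1993; Fefferman, 1994). Since $\sigma$ is Lipschitz on $\mathbb R$, the function $R$ has no pole in $[0,\infty]$. It is nonconstant, so it has a pole elsewhere. Thus $\sigma$ has poles, none of them real, and finitely many modulo $2\pi\mathrm i$. Let $\theta$ be the least positive imaginary part of a pole, and let $\rho$ be the least real part of a pole at that height.

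If some $c_i\ne0$, choose such an index with the largest $\omega_i$, breaking ties by the largest $\beta_i$. Its term has a pole at $\tau_*=(\rho-\beta_i+\mathrm i\theta)/\omega_i$. Consider any other term with $c_j\neq0$.

- If $\omega_j<\omega_i$, its argument at $\tau_*$ has imaginary part in $(0,\theta)$.
- If $\omega_j=\omega_i$, its argument has imaginary part $\theta$ and real part less than $\rho$.

In both cases the term is regular at $\tau_*$, contradicting (6). So all $c_i$ vanish, and then $c=0$. ∎

*Proof of Theorem 3.4.* Partition $\mathcal I$ by equality of the functions $y_i$. If $y_i\equiv y_j$, then $z_i\equiv z_j$, and (5) gives
$$
a_i-a_j\equiv\sum_P\big(B(i,P)-B(j,P)\big)\,y_P(t),
$$
where $P$ ranges over this partition. By Lemma A.3, $a_i=a_j$ and $B(i,P)=B(j,P)$ for all $P$. The partition is therefore stable and refines the color classes. Proposition 3.2 gives the reverse refinement.

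So the two partitions coincide, and Lemma A.3 proves the first assertion. There are countably many nontrivial rational combinations of the $y_P$. Each is a nonzero analytic function and has countably many zeros. This proves the second assertion. ∎

There are only countably many pairs of finite inputs. In what follows, we discard the union of their exceptional sets.

*Proof of Corollary 3.5.* Let $n(v,P)$ count the neighbors of $v$ in $P$. For $B=\lambda L$,
$$B(v,P)=\lambda\big(\deg v\cdot\mathbf 1[v\in P]-n(v,P)\big).$$
Degrees are among the features, so the color classes are those of 1-WL. This proves (a).

For (b), the minimum energy is a sum of node terms $(y_v-a_v-t)^2+y_v(By)_v+\zeta(y_v)$, each determined by the color of $v$. Equal color histograms thus give equal energies.

Conversely, the minimum energy is analytic in $t$, with derivative $-2\sum_v(y_v-a_v-t)$. If the histograms differ, Theorem 3.4 shows that the two derivatives are different functions. The energies then agree for only countably many $t$, which we also discard. ∎

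### A.3 Arbitrary Samplers

*Proof of Theorem 4.1.* For a copy $i=(s,v)$, let $n(i,P)$ count its neighbors in $G_s$ that lie in $P$. Let $\pi(i,P)$ be the fraction of copies of $v$ that lie in $P$. By (4),
$$
B(i,P)=(\lambda\deg i+\gamma)\mathbf 1[i\in P]-\lambda n(i,P)-\gamma\pi(i,P).
$$
Consider partitions that refine the features, so that $\deg i$ is constant on classes. At $\gamma=0$, stability means that $n(\cdot,P)$ is constant on classes.

For admissible $\gamma$, the number $\lambda n+\gamma\pi$ determines both the integer $n$ and the rational $\pi\in[0,1]$. Stability then means that $n(\cdot,P)$ and $\pi(\cdot,P)$ are both constant on classes.

The color classes are therefore those of uncoupled and coupled refinement, respectively. Theorem 3.4 gives (a). Since $M_v=\sum_P\pi(i,P)y_P$, rational independence gives (b). The last assertion follows from Proposition 3.2. ∎

*Proof of Corollary 4.2.* We show by induction on $j$ that the final coupled color of any copy of $v$ determines the round-$j$ WL color of $v$. For $j=0$, it determines the feature. It also determines the colors of the target copies of $v$. Each of these determines a multiset containing the color of one copy of each neighbor of $v$. This gives the inductive step. Finally, nodes with equal $M$-values have copies of a common color by Theorem 4.1. ∎

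### A.4 Homomorphism Counts

*Proof of the equivalences in Theorem 4.3.* Let both graphs have $n$ nodes. On functions of their copies, write $(Ah)(s,v)=\sum_{w\sim v}h(s,w)$. Let $\mathcal R$ be the smallest algebra that contains $\mathbf 1$ and the indicators $\mathbf 1[s_i=v]$, is closed under $A$, and in the coupled case is closed under $\Pi$. It contains the degree $A\mathbf 1$, and is exactly the algebra of functions of the final color.

By Theorem 4.1, $M_v=M_{v'}$ if and only if every function in $\Pi\mathcal R$ agrees at $v$ and $v'$. It remains to identify $\Pi\mathcal R$.

**The case $\gamma=0$.** Consider rooted trees $T$ whose vertices carry subsets of the labels $1,\dots,k$. Let $h_T(s,v)$ count homomorphisms that send the root to $v$ and each vertex labeled $i$ to $s_i$. Multiplication glues trees at their roots, and $A$ attaches a new root. So the $h_T$ span $\mathcal R$.

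Let $H_T$ be obtained by identifying vertices that share a label and merging parallel edges. If $T$ uses $k'$ labels, then
$$\Pi h_T=n^{-k'}\hom(H_T;\cdot). \tag{7}$$
If $H_T$ has a loop, this is zero. Otherwise $H_T\in\mathcal F_k$, since deleting its labeled vertices leaves a subforest of $T$.

Every $H\in\mathcal F_k$ arises this way. Choose $w_1,\dots,w_{k'}$ whose deletion leaves a forest, extend that forest to a spanning tree of $H$, and label $w_i$ by $i$. Every missing edge has the form $\{x,w_i\}$. Represent it by a new leaf at $x$ labeled $i$. Hence $\Pi\mathcal R$ is spanned by the counts from $\mathcal F_k$.

**Admissible $\gamma$.** Now allow each vertex of $T$ to carry a weight $\hom(H;\cdot)$ with $H\in\mathcal B_k$, evaluated at its image. These weighted tree functions span an algebra closed under $A$.

As in (7), applying $\Pi$ gives either zero or a multiple of the count of $H_T$ with the weight graphs attached at their roots. Attaching graphs at single vertices creates no new blocks, so this pattern lies in $\mathcal B_k$. The algebra is therefore closed under $\Pi$ and contains $\mathcal R$. It follows that $\Pi\mathcal R$ lies in the span of the counts from $\mathcal B_k$.

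For the converse, induct on the number of edges of $H\in\mathcal B_k$. A single vertex gives $\mathbf 1$. Otherwise, $H$ consists of a block containing the root, with smaller members of $\mathcal B_k$ attached at its vertices. Their counts lie in $\Pi\mathcal R\subseteq\mathcal R$ by induction. Write the block as $H_T$, and place each of these counts as a weight on one preimage of its attachment vertex. The resulting function lies in $\mathcal R$, and its image under $\Pi$ is a nonzero multiple of $\hom(H;\cdot)$.

**The case $\gamma=\infty$.** Up to a constant, the energy is $n^k$ times (1), with $f$ replaced by its average over the marks. This average is $2^k\deg v+(2^k-1)/n+t$. Theorem 3.4 gives the 1-WL classes, and the first case with $k=0$ describes them by tree counts. ∎

### A.5 A Construction That Hides from Marks

Let $\Gamma_0,\Gamma_1$ be rooted graphs of equal order. We attach them to a host graph by a single edge at the root. Call them *interchangeable* for given $f,\zeta,\lambda$ if replacing an unmarked copy of one by the other never changes the minimizer of (1) outside that copy.

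For $b\in\{0,1\}$, define $G^b$ as follows. A center $o$ is adjacent to one node $g_\eta$ for each $\eta\in\{0,1\}^{k+1}$ of parity $b$. Each $g_\eta$ has $k+1$ gadgets attached, the $i$-th being a copy of $\Gamma_{\eta_i}$.

**Lemma A.4.** *If $\Gamma_0,\Gamma_1$ are interchangeable, then under $k$-marking with $\gamma=0$ the centers of $G^0,G^1$ have equal multisets of embeddings.*

*Proof.* Given marks $s$ in $G^0$, let $i$ be the least index such that no $i$-th gadget contains a mark. It exists because there are $k+1$ indices. The map $g_\eta\mapsto g_{\eta\oplus e_i}$ identifies $G^0$ and $G^1$ outside their $i$-th gadgets. Let $s'$ be the image of $s$.

The same rule recovers $s$ from $s'$, so $s\mapsto s'$ is a bijection. The two marked graphs differ only by exchanges of unmarked gadgets. Performing these one at a time gives $Y_{s,o}=Y_{s',o}$. ∎

*Proof of strictness in Theorem 4.3.* Nodes of $C_6$ and of two disjoint triangles have equal tree counts and different triangle counts. This separates $\gamma=\infty$ from $\gamma=0$.

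Next, form $\Gamma_0$ and $\Gamma_1$ by joining a root to all nodes of $C_6$ and of two triangles, respectively. By symmetry and uniqueness, the six base nodes have equal embeddings. Edges between them contribute nothing to the optimality conditions, so the gadgets are interchangeable. By Lemma A.4, the centers have equal $M$-values at $\gamma=0$.

For admissible $\gamma$, the counts from $\mathcal B_k$ span an algebra that is closed under $A$ and contains the triangle count. The nodes lying in exactly three triangles are the base nodes of the copies of $\Gamma_1$. By polynomial interpolation, their indicator $h$ belongs to the algebra. We have $(A^2h)(g_\eta)=6|\eta|$, so the algebra contains a function equal to $(-1)^{|\eta|}$ at every $g_\eta$. Applying $A$ gives $(-1)^b2^k$ at the center of $G^b$. Thus the centers are separated. ∎

### A.6 Uniform Node Sampling

*Proof of Theorem 4.4.* (a) Call a sample *good* if every two nodes occur together in some subgraph, and no two nodes have the same set of subgraph indices. For a fixed pair, each condition fails with probability at most $(1-p^2)^m$. So the sample is good with probability at least $1-n^2e^{-p^2m}\geq1-\delta$.

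Form a graph on the copies with two kinds of edges: subgraph edges, and edges between copies of one node. For a good sample this graph is connected. The coupled color of $(s,v)$ determines $s$ and the set of indices of subgraphs containing $v$. Hence all copies in the sample have distinct colors.

Suppose $M_v=M_{v'}$ for two connected graphs with good samples. By Theorem 4.1, a copy of $v$ and a copy of $v'$ share a color. Copies of equal color have the same neighboring colors along each kind of edge. By connectivity, matching equal colors is a bijection between all copies, and it preserves features and both kinds of edges.

Contracting the copies of each node gives an isomorphism $(G,v)\to(G',v')$. So on good samples the isomorphism class is a well-defined function of $M_v$.

(b) At $\gamma=0$, the value $Y_{s,v}$ depends only on $s$ and the rooted component of $v$ in $G_s$. In both cycles, the ball of radius $\lfloor n/2\rfloor-1$ is the same induced path. Couple the samples on these balls. The components can differ only if one of the two arms, including $v$, is sampled entirely. This has probability at most $2p^{\lfloor n/2\rfloor}$. Sum over $s$. ∎

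### A.7 Piecewise Linear Activations

*Proof of Theorem 5.1.* Put $q=4(K+1)$. For $1\le i\le K+1$, define the multisets
$$
T_i^0=4(i-1)+\{\!\{0,3,3\}\!\},\qquad T_i^1=4(i-1)+\{\!\{1,1,4\}\!\}.
$$
They have equal sizes, sums and sums of squares. Hence
$$
\sum_{j\in T_i^0}Q(j)=\sum_{j\in T_i^1}Q(j)\quad\text{for every polynomial $Q$ of degree at most }2. \tag{8}
$$

**The gadgets.** The graph $\Gamma_b$ has four kinds of nodes.

- There is one root.
- There are $q$ red and $q$ blue *hubs*, each family indexed by $\mathbb Z_q$.
- For each $\xi\in\{0,1\}^{K+1}$ of parity $b$, a *branch node* $p_\xi$ is adjacent to the root.
- For each such $\xi$, each $i$, each $j\in T_i^{\xi_i}$ with multiplicity, and each $c\in\mathbb Z_q$, there is a *probe of type $j$*. It is adjacent to $p_\xi$, to red hubs $c+1,\dots,c+j$, and to blue hubs $c+j+1,\dots,c+q$.

Within a bundle of $q$ probes of type $j$, each red hub has $j$ neighbors and each blue hub has $q-j$.

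Form $G^0,G^1$ as in Appendix A.5. They have the stated order. A node's feature is its role: center, neighbor of the center, root, branch, probe, red hub or blue hub. By construction and (8), roles determine degrees.

**WL separates the centers.** After one round, a probe's color determines its type. After two, a branch node's color determines $\xi$, because type $4i-1$ occurs among its probes exactly when $\xi_i=0$. The next three rounds determine $b$ at each gadget root, $|\eta|$ at $g_\eta$, and the parity at the center.

**The gadgets are interchangeable.** The energy separates over channels, so take $d=1$. Consider the minimizer on a host with an unmarked copy of $\Gamma_b$. Shifting all indices in $\mathbb Z_q$ is an automorphism. By uniqueness, the red hubs share a value $y_{\rm r}$ and the blue hubs share a value $y_{\rm b}$. Let $w$ be the value at the root.

A probe of type $j$ whose branch node has value $x$ takes the unique value $h(x,j)$ solving
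$$
f_{\rm probe}+\lambda\big(x+jy_{\rm r}+(q-j)y_{\rm b}\big)\in\big(1+\lambda(q+1)\big)h+\tfrac12\partial\zeta(h).
$$
The graph of $\frac12\partial\zeta$ is $\{(\sigma(z),z-\sigma(z))\}$, a polygonal line with at most $K$ corners. Therefore $j\mapsto h(x,j)$, for real $j$, is piecewise linear with at most $K$ breakpoints. It is affine on at least one of the $K+1$ intervals $[4(i-1),4i]$. Let $i(x)$ be the first such index.

For every $\xi$ of either parity, minimize the energy terms involving $p_\xi$ and its probes, holding the root and hubs at $w,y_{\rm r},y_{\rm b}$. This problem is strongly convex. Let $x_\xi$ be the resulting value at $p_\xi$. For parity $b$, it agrees with the actual minimizer.

Set $\xi^*=\xi\oplus e_{i(x_\xi)}$. By (8), replacing the probe types of $\xi$ by those of $\xi^*$ preserves each of
$$
\sum_jh(x_\xi,j),\qquad\sum_jj\,h(x_\xi,j),\qquad\sum_j(q-j)\,h(x_\xi,j). \tag{9}
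$$
The first identity shows that $x_\xi$, with probe values $h(x_\xi,j)$, satisfies the optimality conditions for branch $\xi^*$. Uniqueness gives $x_{\xi^*}=x_\xi$. Thus $\xi\mapsto\xi^*$ is an involution that reverses parity.

Now replace $\Gamma_b$ by $\Gamma_{1-b}$. Keep the values on the host, root and hubs, and use the branch solutions just constructed. The optimality conditions hold at branch nodes and probes by definition. They hold at the root because its multiset of branch values is unchanged. They hold at the hubs by the last two identities in (9), and nothing has changed on the host. This vector is therefore the new minimizer.

**Conclusion.** Lemma A.4 proves the claim for $\gamma=0$. For (1), exchange all first gadgets to turn $G^0$ into $G^1$. At $\gamma=\infty$, the energy reduces to (1) with $f$ averaged over the marks. That average depends only on the role, so the same argument applies. ∎

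*Proof of Proposition 5.2.* Apply Theorem 3.4 with a type (i) penalty and generic $t$. Order the classes so that $y_1<\dots<y_N$. The numbers
$$g_j=a_j-y_j-(By)_j=\tfrac12\zeta'(y_j)-t$$
are strictly increasing as well.

These two chains of inequalities form a feasible system of strict rational linear inequalities in the class values $y_j$. By the standard size bound for linear programming, the system has a rational solution of polynomial bit size.

For this solution, define a new penalty by letting $\frac12\zeta'$ interpolate the points $(y_j,g_j)$ linearly and remain constant beyond the endpoints. The penalty is convex and has at most $N$ kinks. The chosen vector satisfies its optimality conditions with $F=a$. ∎

## B Limitations

Our results concern exact minimizers and exact equality. For a fixed exponential penalty we give no lower bound on the gaps between embeddings. Proposition 5.2 controls precision only by adapting the penalty to the input. We make no claims about training, generalization, or the efficiency of the decoder in Theorem 4.4.

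Three cases are not settled here. We do not classify smooth activations beyond Definition 3.3. When $\gamma/\lambda$ is rational and at least one, Theorem 3.4 still gives the exact power, but we do not show that it equals coupled refinement. Finally, it remains open whether ReLU with node marking and $0<\gamma<\infty$ can make every distinction that 1-WL makes.
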